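\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Zero topological entropy and graph-independent\\ synchronization of nonlinear exosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which $C^\infty$ exosystems with locally uniformly bounded solutions can be synchronized, without a leader, on all switching digraphs that have a dwell time, weights bounded above and below, and bounded interconnectivity times. Synchronization means that the agents converge stably and uniformly to one trajectory of the exosystem and asymptotically learn its initial condition. This is possible if and only if the exosystem has zero topological entropy. In that case one protocol, of the same order as the exosystem, works globally on all such networks. Necessity holds for every deterministic protocol, even with unlimited memory and bandwidth. For $N\ge 2d+2$ agents and interconnectivity time $T$, the admissible entropy is $1/(NT)$ up to factors depending only on the dimension $d$ of the exosystem. For the entropy of a hyperbolic set, stability alone forces the same bound. Graph-independent synchronized output regulation follows for zero entropy exosystems, locally under the standard regulator assumptions and globally for agents in chain-of-integrators form.
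\end{abstract}

\begin{center}
\textbf{Keywords}\\
Synchronized output regulation, nonlinear exosystem, switching graph, topological entropy.
\end{center}

\section{Introduction}

Non-identical agents that are to produce a common output must first agree on a reference trajectory. The usual design gives each agent a copy of an exosystem, synchronizes the copies through the network, and lets each plant track its own copy \cite{WSA}. For linear exosystems without exponentially growing modes, one protocol achieves the synchronization globally on every uniformly jointly connected graph \cite{SS}. The designer needs to know neither the size of the network nor how it switches.

Xiang, Li and Wei \cite{XLW} carried this design over to nonlinear systems under the name synchronized output regulation (SOR). Their aim was to show that a network imposes no condition beyond those for a single agent \cite{IB}. They couple Poisson stable exosystems diffusively and compare the largest Lyapunov exponent with the consensus rate of the graph. The result is local, and its neighborhood cannot in general be chosen independently of the network (see Section~\ref{sec:ex}). Later results on diffusive coupling use a convex Lyapunov function, or conditions relating the dynamics to the gains and the switching \cite{YMSHJ,CMI,Qin}. Under joint connectivity a large gain alone does not suffice \cite{YMRJ}. Exponentially unstable linear systems have recently been treated in the presence of a leader \cite{CLH}. These works study particular controllers. They leave open for which nonlinear exosystems the network really imposes no condition.

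This paper answers that question for the notion of synchronization in Definition~\ref{def:sync}. The deciding quantity is the topological entropy $\htop$ of the exosystem. If it vanishes, one protocol works globally on all admissible networks, even when some Lyapunov exponents are positive. This covers every smooth planar exosystem with locally uniformly bounded solutions, for example the van der Pol and Duffing oscillators. If it is positive, no protocol works once $NT\htop$ exceeds a constant depending on $d$, provided $N\ge 2d+2$ (Theorems~\ref{th:rate} and~\ref{th:main}). The main step is a statement in smooth dynamics (Lemma~\ref{le:psi}): the initial conditions of a $C^\infty$ flow of zero entropy can be relabeled by a homeomorphism so that, for every $\gamma>0$ and large $t$, labels at distance $e^{-\gamma t}$ give trajectories that stay close up to time $t$.

Several ideas come from earlier work. Consensus on initial conditions underlies the linear result of \cite{SS}. The closest result to Lemma~\ref{le:psi} that we know is one-dimensional: Bobok and Roth \cite{BR} conjugate a $C^\infty$ interval map to maps with Lipschitz constants close to $e^{\htop}$. Like them, we rely on Yomdin's theory \cite{Yom,Gro}. The closest converse is that of F\"ugger, Nowak and Schwarz \cite{FNS}, who bound the contraction rate of arbitrary consensus algorithms for static values. We borrow their use of paths as delay lines and combine it with a fixed point argument in the spirit of \cite{HS}. Entropy is also known to govern estimation over channels of finite bit rate \cite{Sav,LM}. Here the bit rate is unlimited, and the obstruction comes from uncertainty about the graph.

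Section~\ref{sec:prob} formulates the problem, and Section~\ref{sec:main} proves the main results. Section~\ref{sec:ext} extends the converse to protocols that are only stable. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Problem Statement}\label{sec:prob}

\subsection{Model}

There are $N\ge2$ agents with smooth dynamics
\begin{equation}\label{eq:agent}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i).
\end{equation}
The goal of SOR is $y_i+q(w_0)\to0$ for all $i$, where $q$ is smooth and $w_0$ is a common solution of the exosystem
\begin{equation}\label{eq:exo}
\dot w=s(w),\qquad w\in\R^d .
\end{equation}
Let $\Phi_t$ be the flow of $s$. The initial states of the exosystem range over a set $W$, which is either $\R^d$ or an open Euclidean ball and need not be invariant. The following assumption is in force throughout.
\begin{itemize}
\item[A1)] The field $s$ is $C^\infty$, and $\bigcup_{t\ge0}\Phi_t(K)$ is bounded for every compact $K\subset W$.
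\end{itemize}
Write $|\cdot|$ for the maximum norm and put
\[
\Delta_t(x,y)=\max_{0\le\tau\le t}|\Phi_\tau(x)-\Phi_\tau(y)| .
\]
For compact $K\subset W$, let $\mathcal N(K,t,\eps)$ be the least number of subsets of $\Delta_t$-diameter at most $\eps$ that cover $K$. The topological entropy \cite{Bow} is
\[
\htop(K)=\lim_{\eps\to0}\limsup_{t\to\infty}\frac1t\ln\mathcal N(K,t,\eps),\qquad
\htop(W)=\sup_{K\subset W\text{ compact}}\htop(K).
\]
The entropy of a finite union of compact sets is the largest of their entropies.

The network is described by a right-continuous piecewise constant signal $(a_{ij}(t))$. The edge from $j$ to $i$ is present when $a_{ij}(t)>0$. A \emph{network class} $\cS$ has parameters $N$, $T$, $0<\tau_D\le T/2$ and $0<\underline a\le\bar a$. It consists of all signals with the following properties.
\begin{itemize}
\item[A2)] The nonzero weights lie in $[\underline a,\bar a]$, the switching instants are at least $\tau_D$ apart, and the union graph over each window $[kT,(k+1)T)$, $k=0,1,\dots$, has a spanning tree.
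\end{itemize}
The last property is the bounded interconnectivity times condition of \cite{XLW}, counted from time $0$. As there, the root may change from one window to the next.

\subsection{Controllers}

Agent $i$ is given an initial state $w_i^0\in W$. A \emph{run} consists of these states and a signal in $\cS$. The agent produces a local reference $w_i(t)$, with $w_i(0)=w_i^0$, and an estimate $\omega_i(t)$ of the initial condition $w_0(0)$ on which the group will settle. Two kinds of controllers are used.

\medskip\noindent
1) \textbf{Linear consensus in nonlinear coordinates.} For a homeomorphism $\psi:\R^d\to W$,
\begin{subequations}\label{eq:prot}
\begin{align}
&\dot\xi_i=\sum_{j}a_{ij}(t)(\xi_j-\xi_i),\label{eq:lin}\\
&\xi_i(0)=\psi^{-1}(w_i^0),\qquad \omega_i(t)=\psi(\xi_i(t)),\qquad w_i(t)=\Phi_t(\omega_i(t)).\label{eq:read}
\end{align}
\end{subequations}

\noindent
2) \textbf{General protocols.} Say that $(j,\tau)$ \emph{precedes} $(i,t)$ if there are agents $j=i_0,\dots,i_m=i$, $m\ge0$, and times $\tau\le\tau_1\le\dots\le\tau_m\le t$ such that the edge from $i_{l-1}$ to $i_l$ is present at time $\tau_l$. The \emph{view} of agent $i$ at time $t$ lists these pairs $(j,\tau)$, each with $w_j^0$ and the weights $a_{j1}(\tau),\dots,a_{jN}(\tau)$. It is everything that could have reached the agent. A \emph{protocol} is any rule that gives $w_i(t),\omega_i(t)\in\R^d$ as functions of $i$, $t$ and this view, with $w_i(0)=w_i^0$. No regularity is required. Identifiers, a common clock and unlimited messages are thus allowed, and \eqref{eq:prot} is a special case.

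\begin{definition}[Exosystem synchronization]\label{def:sync}
A protocol \emph{synchronizes} \eqref{eq:exo} on $\cS$ if a point $\omega\in W$ can be assigned to each run so that the following hold for every compact $K\subset W$ and the runs with initial states in $K$.
\begin{itemize}
\item[S1)] (Stability) For every $\eps>0$ there is $\delta>0$ such that every such run with $\max_{i,j}|w_i^0-w_j^0|\le\delta$ has $|w_i(t)-\Phi_t(\omega)|\le\eps$ for all $i$ and all $t\ge0$.
\item[S2)] (Convergence) $\max_i|w_i(t)-\Phi_t(\omega)|\to0$ as $t\to\infty$, uniformly over these runs.
\item[S3)] (Identification) $\max_i|\omega_i(t)-\omega|\to0$ as $t\to\infty$, uniformly over these runs.
\end{itemize}
\end{definition}

By S1), agents that start in the same state follow the solution through that state. This excludes the trivial protocol in which all agents move to a prearranged trajectory. Condition S3) says that the agents learn which trajectory has been selected. Section~\ref{sec:ext} examines what remains without it.

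\section{Main results}\label{sec:main}

\subsection{Coordinates adapted to the entropy}

We first fix some terminology and recall three results. A subset of $\R^n$ has \emph{complexity at most} $D\ge2$ if it is a Boolean combination of sets $\{P>0\}$ and $\{P=0\}$, where $P$ ranges over at most $D$ real polynomials of degree at most $D$. The coefficients are unrestricted. The complexity of a map is that of its graph. We write $\poly(D)$ for a quantity at most $D^c$, with $c$ depending only on $d$. Put $I=(0,1)^d$ and $\|g\|_r=\max_{1\le|\alpha|\le r}\sup|\partial^\alpha g|$, where $|\alpha|$ is the order of the derivative.
\begin{itemize}
\item[F1)] (Quantifier elimination \cite[Ch.~14]{BPR}.) A set defined by a fixed first-order formula from sets of complexity at most $D$ has complexity at most $D^c$, where $c$ depends only on the formula.
\item[F2)] (Components \cite[Ch.~16]{BPR}.) A subset of $\R^n$ of complexity at most $D$ has at most $D^c$ connected components, each of complexity at most $D^c$, where $c=c(n)$.
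\item[F3)] (Yomdin--Gromov algebraic lemma \cite{Gro,Bur}, applied to a graph.) If $p:\R^d\to\R^d$ is polynomial of degree at most $r$, then $\{u\in I:|p(u)|\le2\}$ is covered by the images of at most $c(d,r)$ maps $\kappa\in C^r(I,I)$ with $\|\kappa\|_r\le1$ and $\|p\circ\kappa\|_r\le1$.
\end{itemize}

The first lemma shows that closeness of trajectories can be tested by few semialgebraic functions. Steps 1 and 2 of its proof are Yomdin's argument \cite{Yom,Gro}, repeated in the form needed here.

\begin{lemma}\label{le:cover}
Let $K\subset W$ be compact, $H>\htop(K)$ and $\eps>0$. For every sufficiently large $t$ there are at most $e^{Ht}$ continuous functions $\varphi_a:\R^d\to[0,1]$, each of complexity at most $e^{Ht}$, such that
\[
x,y\in K,\quad \max_a|\varphi_a(x)-\varphi_a(y)|<1\quad\Longrightarrow\quad\Delta_t(x,y)\le\eps .
\]
\end{lemma}

\begin{proof}
By A1) we may cut off $s$ away from the forward orbit of $K$. So assume that $s$ has compact support and Lipschitz constant $L$. Fix integers $r,m\ge1$. The letter $c$ denotes constants depending only on $d$ and $r$. By the chain rule, $\|g\circ\kappa\|_r\le c\|g\|_r$ if $\|\kappa\|_r\le1$. A bound $\|g\|_r\le c$ on $I$ is reduced to $\|g\|_r\le1$ by \emph{subdividing}, that is, by covering $I$ with $c$ small open subcubes and rescaling each of them to $I$.

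\emph{Step 1.} Let $g:I\to\R^d$ satisfy $\|g\|_r\le M$, where $M\ge1$, and let $z\in\R^d$. We claim that $\{|g-z|\le1\}$ is covered by the images of at most $cM^{d/r}$ maps $\kappa:I\to I$ with $\|\kappa\|_r\le1$ and $\|g\circ\kappa\|_r\le1$.

Cover $I$ by $cM^{d/r}$ open subcubes of side $c^{-1}M^{-1/r}$. After one of them is rescaled to $I$, the map $g-z$ is the sum of a Taylor polynomial $p$ of degree less than $r$ and a remainder whose derivatives of orders $0,\dots,r$ are bounded by $1$. The set in question then lies in $\{|p|\le2\}$. The claim follows from F3), the chain rule and subdividing.

\emph{Step 2.} For small $\eta>0$ the map $\Theta(x)=\Phi_m(\eta x)/\eta$ satisfies $\|\Theta\|_r\le e^{Lm}$ on $\R^d$. Put $n=\lceil t/m\rceil$. Let $A\subset K$ have $\Delta_{nm}$-diameter at most $\eta/3$, and pick $x\in A$. We claim that, for $0\le k\le n$, the set $A/\eta$ is covered by the images of at most $(ce^{Lmd/r})^k$ maps $\kappa:I\to\R^d$ with
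\[
\|\kappa\|_r\le1,\qquad \|\Theta^k\circ\kappa\|_r\le1,\qquad \diam\Theta^l(\kappa(I))\le d\quad(0\le l\le k).
\]
For $k=0$ one translation suffices. To pass from $k$ to $k+1$, apply Step 1 with $g=\Theta^{k+1}\circ\kappa$, $M=ce^{Lm}$ and $z=\Theta^{k+1}(x/\eta)$. Compose $\kappa$ with the resulting maps and subdivide. The earlier diameter bounds persist because the images only shrink, and the new one follows from the derivative bound. For $k=n$, each set $\eta\kappa(I)$ has $\Delta_t$-diameter at most $de^{Lm}\eta$.

\emph{Step 3.} For each of these final maps $\kappa$, cover $I$ by $ce^{Ltd/r}$ subcubes $J$, on each of which $\kappa$ is within $e^{-Lt}$ of a polynomial $p$ of degree less than $r$. Define
\[
\varphi(y)=\min\Bigl\{1,\ \max\bigl\{0,\ e^{Lt}\dist(y/\eta,\,p(J))-1\bigr\}\Bigr\}.
\]
By F1) its complexity is at most $c$. It vanishes on $\eta\kappa(J)$. If $\varphi(y)<1$, then $y$ is within $3\eta e^{-Lt}$ of a point of $\eta\kappa(J)$, and so within $\Delta_t$-distance $(de^{Lm}+3)\eta$ of every point of that set.

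Let $A$ range over a minimal cover of $K$. The functions obtained have the required property if $(de^{Lm}+3)\eta\le\eps$. Their number has exponential growth rate in $t$ at most
\[
\htop(K)+\frac{\ln c}{m}+\frac{2Ld}{r}.
\]
Choose $r$, and then $m$, so that this is less than $H$. Finally choose $\eta$ small enough.
\end{proof}

The next lemma makes a family of semialgebraic functions vary slowly, at a polynomial cost. The construction is modeled on cylindrical algebraic decomposition. Its bounds do not depend on how steep the functions are.

\begin{lemma}\label{le:str}
There is $b=b(d)$ with the following property. Let $D\ge2$ be an integer, and let $\varphi_a:\R^d\to[0,1]$ be at most $D$ continuous functions of complexity at most $D$. Then there is a homeomorphism $\chi$ of $\R^d$, of complexity at most $D^b$, such that $|\chi(u)-u|\le1/D$ for all $u$, and
\[
|u|,|v|\le D,\quad|u-v|\le D^{-b}\quad\Longrightarrow\quad\max_a|\varphi_a(\chi(u))-\varphi_a(\chi(v))|\le1/D .
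\]
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Write points as $(x',y)\in\R^{d-1}\times\R$. Put $\eps=1/(11D)$ and $Q=[-D-1,D+1]^d$.

\emph{Step 1: break points on vertical lines.} By F1), the sets $\{\varphi_a\le k\eps\}$, $k=0,\dots,11D$, have complexity $\poly(D)$. Let $P$ be the product of $y$ and all nonzero polynomials in their descriptions. Its degree is $n=\poly(D)$. On a connected set where $P\ne0$ all these polynomials have constant sign, so each $\varphi_a$ oscillates there by at most $\eps$.

Let $P_n$ be the top homogeneous part of $P$. Since $P_n(\cdot,1)$ is a nonzero polynomial, there are arbitrarily small $e\in\R^{d-1}$ with $P_n(e,1)\ne0$. Take one with $|\varphi_a(x'+ye,y)-\varphi_a(x',y)|\le\eps$ on $Q$ for all $a$. The polynomial $P(x'+ye,y)/P_n(e,1)$ has total degree $n$ and is monic of degree $n$ in $y$. Let $z_1,\dots,z_n$ be its complex roots in $y$, and let $\rho_1(x')\le\dots\le\rho_n(x')$ be their real parts. The $\rho_l$ are continuous. If a vertical segment $\{x'\}\times[y_-,y_+]\subset Q$ has no $\rho_l(x')$ in $(y_-,y_+)$, then each $\varphi_a$ oscillates on it by at most $3\eps$.

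\emph{Step 2: each $\rho_l$ has complexity $\poly(D)$.} By the theorem on symmetric polynomials,
\[
R(x',y)=\prod_{j,k=1}^n\Bigl(y-\frac{z_j+z_k}2\Bigr)
\]
is a real polynomial of total degree at most $n^2$, monic in $y$. It vanishes on the graph $\Gamma$ of $\rho_l$. Let $Z_\mu$ be the set of real points $(x',y)$ at which $y$ is a root of $R(x',\cdot)$ of multiplicity exactly $\mu$, where $1\le\mu\le n^2$. It has complexity $\poly(D)$.

The set $\Gamma\cap Z_\mu$ is closed in $Z_\mu$, and we show that it is also open. Let $(x_0',y_0)\in\Gamma\cap Z_\mu$. For $x'$ near $x_0'$, a small complex disc about $y_0$ contains exactly $\mu$ roots of $R(x',\cdot)$, counted with multiplicity, and $\rho_l(x')$ is one of them. So every nearby point $(x',y)\in Z_\mu$ has $y=\rho_l(x')$. Hence $\Gamma$ is a union of connected components of the sets $Z_\mu$, and F2) applies.

\emph{Step 3: the last coordinate.} Put $\nu=D(n+1)$ and $y_j=j/\nu$ for $|j|\le D\nu$. Write $j=k(n+1)+l$ with $0\le l\le n$. Let $\beta_j(x')=k/D$ if $l=0$. Otherwise let $\beta_j(x')$ be the point of $[k/D,(k+1)/D]$ nearest to $\rho_l(x')$. Then $\beta_j\le\beta_{j+1}$, and none of $\rho_1,\dots,\rho_n$ lies strictly between $\beta_j$ and $\beta_{j+1}$.

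For $0<\eta<1$ the functions $\tilde\beta_j=(1-\eta)\beta_j+\eta y_j$ increase strictly with $j$ and satisfy $|\tilde\beta_j-\beta_j|\le\eta$. By Step 1 and uniform continuity on $Q$, we can choose $\eta$ so small that each $\varphi_a$ oscillates by at most $5\eps$ on every segment
\begin{equation}\label{eq:seg}
\{x'\}\times[\tilde\beta_j(x'),\tilde\beta_{j+1}(x')],\qquad|x'|\le D+1 .
\end{equation}
Let $Y(x',\cdot)$ send $y_j$ to $\tilde\beta_j(x')$, be affine between consecutive $y_j$, and be the identity outside $[-D,D]$. It is strictly increasing and fixes every multiple of $1/D$. Thus $(x',y)\mapsto(x',Y(x',y))$ is a homeomorphism within $1/D$ of the identity. Its graph is a union of $\poly(D)$ pieces, each of complexity $\poly(D)$ by Step 2 and F1).

\emph{Step 4: the other coordinates.} The functions $x'\mapsto\varphi_a(x',\tilde\beta_j(x'))$ are continuous. Their number and complexity are bounded by an integer $D'=\poly(D)$, which we take to be at least $11D$. The induction hypothesis, applied to them with $D'$, gives a homeomorphism $\chi'$ of $\R^{d-1}$. Define
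\[
\chi(u',y)=\bigl(\chi'(u'),\,Y(\chi'(u'),y)\bigr).
\]
This is a homeomorphism of complexity $\poly(D)$ within $1/D$ of the identity.

Let $|u|,|v|\le D$ and $|u-v|\le\min\{1/\nu,(D')^{-b(d-1)}\}$. Some $y_j$ is within $1/\nu$ of the last coordinates of both $u$ and $v$. By \eqref{eq:seg}, $\varphi_a(\chi(u))$ is within $5\eps$ of $\varphi_a(\chi'(u'),\tilde\beta_j(\chi'(u')))$, and likewise for $v$. These two values differ by at most $1/D'\le\eps$. The total is $11\eps=1/D$.
\end{proof}

We now apply the two lemmas along a geometric sequence of time horizons. Each stage raises the complexity to a fixed power, and the growth of the horizons absorbs this loss.

\begin{lemma}\label{le:psi}
There is a constant $C_d>0$, depending only on $d$, with the following property. If $h=\htop(W)$ is finite, there is a homeomorphism $\psi:\R^d\to W$ such that, for every $\gamma>C_dh$ and every bounded $B\subset\R^d$,
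\begin{equation}\label{eq:psi}
\lim_{t\to\infty}\ \sup\bigl\{\Delta_t(\psi(u),\psi(v)):\ u,v\in B,\ |u-v|\le e^{-\gamma t}\bigr\}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take an integer $b\ge2$ for which Lemma~\ref{le:str} holds. By F1) we may also assume that a composition of two maps of complexity at most $D$, between spaces of dimension at most $d$, has complexity at most $D^b$. Let $\psi_0:\R^d\to W$ be a semialgebraic homeomorphism, with complexity bounded by an integer $D_0\ge2$.

For $j\ge1$ put $K_j=\psi_0([-j-1,j+1]^d)$. Lemma~\ref{le:cover}, with $K=K_j$, $H=h+1/j$ and $\eps=1/j$, holds for all $t\ge T_j$, for some $T_j>0$. Put $t_k=(2b^3)^kT_1$. For $k\ge1$ define
\[
j_k=\max\{j\le k:T_j\le t_k\},\qquad
D_k=\max\Bigl\{D_{k-1}^{\,b^3},\ \bigl\lceil e^{(h+1/j_k)t_k}\bigr\rceil^b\Bigr\},
\]
and put $\delta_k=D_k^{-b}$ for $k\ge0$. Then $j_k\to\infty$, $D_k\ge j_k$ and $D_{k+1}\ge8D_k^b$. In particular,
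\begin{equation}\label{eq:tail}
\sum_{l>k}1/D_l\le\delta_k/4,\qquad k\ge0 .
\end{equation}

\emph{Construction.} Suppose that $\psi_{k-1}$ has complexity at most $D_{k-1}^{b^2}$. Let $\varphi_a$ be the functions of Lemma~\ref{le:cover} for $j=j_k$ and $t=t_k$. The number and complexity of the functions $\varphi_a\circ\psi_{k-1}$ are at most $D_k$. Lemma~\ref{le:str}, applied to them with $D=D_k$, gives $\chi_k$. Set $\psi_k=\psi_{k-1}\circ\chi_k$. Its complexity is at most $D_k^{b^2}$, so the construction continues.

By \eqref{eq:tail}, $\psi_k([-j,j]^d)\subset K_j$ for all $j$ and $k$. The two lemmas therefore give
\begin{equation}\label{eq:stage}
|u|,|v|\le j_k,\quad|u-v|\le\delta_k\quad\Longrightarrow\quad\Delta_{t_k}(\psi_k(u),\psi_k(v))\le1/j_k .
\end{equation}

\emph{Passage to the limit.} For $l>k$, \eqref{eq:tail} shows that $\psi_l(u)=\psi_k(\hat u)$ for some $\hat u$ with $|\hat u-u|\le\delta_k/4$. By \eqref{eq:stage}, $|\psi_l(u)-\psi_k(u)|\le1/j_k$ whenever $|u|\le j_k-1$. Hence $\psi_k$ converges locally uniformly to a continuous map $\psi$, and $\psi([-j,j]^d)\subset K_j\subset W$.

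The inverses satisfy $\psi_k^{-1}=\chi_k^{-1}\circ\psi_{k-1}^{-1}$, so $|\psi_k^{-1}-\psi_{k-1}^{-1}|\le1/D_k$. They converge uniformly on $W$ to a continuous map. Passing to the limit in $\psi_k^{-1}\circ\psi_k=\mathrm{id}$ and $\psi_k\circ\psi_k^{-1}=\mathrm{id}$ shows that this map is the inverse of $\psi$. So $\psi$ is a homeomorphism onto $W$. Applying \eqref{eq:stage} to $\hat u,\hat v$ and letting $l\to\infty$ gives
\begin{equation}\label{eq:lim}
|u|,|v|\le j_k-1,\quad|u-v|\le\delta_k/2\quad\Longrightarrow\quad\Delta_{t_k}(\psi(u),\psi(v))\le1/j_k .
\end{equation}

\emph{The rate.} The numbers $\ell_k=(\ln D_k)/t_k$ satisfy
\[
\ell_k\le\max\bigl\{\ell_{k-1}/2,\ b\,(h+1/j_k+(\ln2)/t_k)\bigr\}.
\]
Thus $\limsup\ell_k\le bh$, and $\ln(2/\delta_k)\le(b^2h+o(1))t_k$. For $t\in[t_{k-1},t_k]$ we have $\gamma t\ge\gamma t_k/(2b^3)$. If $\gamma>2b^5h$ and $k$ is large, it follows that $e^{-\gamma t}\le\delta_k/2$. Since $\Delta_t\le\Delta_{t_k}$, \eqref{eq:lim} gives \eqref{eq:psi} with $C_d=2b^5$.
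\end{proof}

\subsection{Synchronization of the exosystems}

Say that a rule for updating vectors $\xi_i\in\R^d$ has \emph{rate} $\gamma>0$ on $\cS$ if there is a constant $M$ with the following property. In every run the $\xi_i(t)$ stay in the smallest box containing their initial values, and they have a common limit $\xi^*$ with
\begin{equation}\label{eq:rate}
|\xi_i(t)-\xi^*|\le Me^{-\gamma t}\max_{j,l}|\xi_j(0)-\xi_l(0)| .
\end{equation}

Two known rules will be used. The first is \eqref{eq:lin}, which has a positive rate on every class. We recall the reason. Its transition matrix over three consecutive windows is stochastic. The diagonal entries, and the entries for edges occurring in the middle window, are at least $\mu=\min\{1,\underline a\tau_D\}e^{-3NT\bar a}$. In a product of $N-1$ graphs with spanning trees and self-loops, any two nodes have a common in-neighbor \cite[Prop.~4]{CFN}. So the range of each coordinate shrinks by the factor $1-\mu^{N-1}$ every $3(N-1)$ windows.

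The second is the amortized midpoint algorithm \cite[Sec.~4.3]{CFN}. It keeps scalar values within their range, and it halves that range every $N-1$ rounds whose graphs have spanning trees. Apply it to each coordinate, with one window as one round. During a window each agent transmits the values it held at the start of that window. This rule has rate $(\ln2)/((N-1)T)$.

\begin{lemma}\label{le:suff}
Let $\psi$ be as in Lemma~\ref{le:psi}. A rule of rate $\gamma>C_d\htop(W)$ on $\cS$, combined with \eqref{eq:read}, synchronizes \eqref{eq:exo} on $\cS$.
\end{lemma}

\begin{proof}
Put $\omega=\psi(\xi^*)$. For initial states in a compact set $K$, all $\xi_i(t)$ and $\xi^*$ lie in one compact box $B$. Condition S3) follows from \eqref{eq:rate} and uniform continuity of $\psi$ on $B$.

Fix $\gamma'$ with $C_d\htop(W)<\gamma'<\gamma$. For large $t$, uniformly over the runs, $|\xi_i(t)-\xi^*|\le e^{-\gamma't}$. So \eqref{eq:psi} gives S2).

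For S1), use S2) to find $t_*$ such that the error is at most $\eps$ for $t\ge t_*$ in all these runs. The maps $\Phi_t\circ\psi$, $0\le t\le t_*$, are uniformly equicontinuous on $B$, and $\psi^{-1}$ is uniformly continuous on $K$. Hence the error is also at most $\eps$ on $[0,t_*]$ if $\delta$ is small.
\end{proof}

For the converse we construct a family of runs indexed by $\theta\in\R^d$. In this family the agents learn $\theta$ slowly, and at each time some agent's view is locally constant in $\theta$. Assume $N\ge2d+2$, fix $\delta>0$, and put
\[
n=\Bigl\lfloor\frac N{2d+2}\Bigr\rfloor,\qquad\lambda=2d+3,\qquad
E_a^k=\delta\lambda^{-k}\Bigl(\mathbb Z+\frac a{d+1}\Bigr)\quad(0\le a\le d,\ k\ge0).
\]
Since $\lambda\equiv1\pmod{d+1}$, we have $E_a^k\subset E_a^{k+1}$. For $a\ne a'$, the sets $E_a^k$ and $E_{a'}^k$ are at least $\delta\lambda^{-k}/(d+1)$ apart.

An \emph{$(a,k)$-cell} is a product of $d$ intervals $[e,e')$, where $e,e'$ are consecutive points of $E_a^k$. The $(a,k+1)$-cells refine the $(a,k)$-cells. For fixed $k$, each of the $d$ coordinates of a point lies in at most one of the $d+1$ sets $E_a^k$. Therefore
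\begin{equation}\label{eq:cells}
\text{for each $k$, the interiors of the $(a,k)$-cells, $0\le a\le d$, cover $\R^d$.}
\end{equation}

\begin{lemma}\label{le:runs}
There are agents $i_0,\dots,i_d$ and, for each $\theta\in\R^d$, a signal in $\cS$ and initial states in $\theta+(-\delta,0]^d$, with the following property. For all $k\ge0$ and $t<(k+1)nT$, the view of agent $i_a$ at time $t$ depends only on the $(a,k)$-cell containing $\theta$.
\end{lemma}

\begin{proof}
Form $d+1$ chains, indexed by $a$, each with $2n$ agents numbered $1,\dots,2n$. Call agent $1$ of a chain its head. Let $i_a$ be agent $2n$ of chain $a$. All agents of chain $a$ start at the lower corner of the $(a,0)$-cell containing $\theta$. Any remaining agents start in the same state as chain $0$, listen permanently to its head, and send nothing. All edges have weight $\underline a$.

In the first half of each window, every chain has the edges $1\to2$, $3\to4$, \dots, $2n-1\to2n$. In the second half it has the edges $2\to3$, \dots, $2n-2\to2n-1$. Call $[knT,(k+1)nT)$ \emph{round} $k$. In the second half of each window of round $k$, add the edge from $i_a$ to the head of chain $a'\ne a$ exactly when the $(a',k+1)$-cell of $\theta$ is contained in one $(a,k)$-cell.

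Switching instants are multiples of $T/2$, so the dwell time is respected. If an edge from $i_a$ to another chain is missing in round $k$, then some coordinate of $\theta$ is within $\delta\lambda^{-k-1}$ of $E_a^k$. Since $2/\lambda<1/(d+1)$, each coordinate can do this for at most one $a$. So some $i_a$ has edges to all the other chains, and the head of chain $a$ is a root of the union graph of each window in the round. The signal thus lies in $\cS$.

We prove the last assertion by induction on $k$. A time-respecting path along chain $a'$ from its head to $i_{a'}$ uses $2n-1$ different half-windows, beginning and ending with a first half. If it arrives before time $(k+1)nT$, it leaves the head before time $knT+T/2$. Until then the head has had incoming edges only in rounds $k'<k$.

The view of $i_{a'}$ is therefore determined by the initial state of its chain, the edges into its head in rounds $k'<k$, and the views of their senders in those rounds. The $(a',k)$-cell determines the initial state. It also determines the $(a',k'+1)$-cell, and hence the edges into the head in round $k'$. When the edge from $i_a$ is present, that cell determines the $(a,k')$-cell. By induction it then determines the view of $i_a$ in round $k'$.
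\end{proof}

We can now compare the entropy with the parameters of the network.

\begin{theorem}\label{th:rate}
Assume \textup{A1)}, and let $\cS$ be a network class with $N$ agents and window length $T$.
\begin{itemize}
\item[(a)] If $NT\,\htop(W)<(\ln2)/C_d$, then some protocol synchronizes \eqref{eq:exo} on $\cS$.
\item[(b)] If $N\ge2d+2$ and some protocol satisfies \textup{S1)} and \textup{S3)} on $\cS$, then
\[
NT\,\htop(W)\le4d(d+1)\ln(2d+3).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{le:suff} with the amortized midpoint rule.

For (b), note that $n\ge N/(4d+4)$ and that every compact subset of $W$ is covered by finitely many closed cubes in $W$. So it suffices to prove
\begin{equation}\label{eq:goal}
\htop(K_0)\le\frac{d\ln\lambda}{nT}
\end{equation}
for each closed cube $K_0\subset W$. Let $Q$ and $Q'$ be the closed $\eps_0$- and $2\eps_0$-neighborhoods of $K_0$, with $\eps_0>0$ so small that $Q'\subset W$. Let $0<\eps\le\eps_0/2$, and take $\delta\le\eps$ from S1) for the compact set $Q'$.

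For $\theta\in Q$, let $F(\theta)$ be the point $\omega$ assigned to the run of Lemma~\ref{le:runs}. Condition S1) at $t=0$ gives
\begin{equation}\label{eq:F0}
|F(\theta)-\theta|\le2\eps .
\end{equation}
Suppose that $\theta,\theta'\in Q$ lie in one $(a,k)$-cell. Then agent $i_a$ has the same outputs in both runs before time $(k+1)nT$. By S1) and continuity of the flow,
\begin{equation}\label{eq:Fk}
\Delta_{(k+1)nT}(F(\theta),F(\theta'))\le2\eps .
\end{equation}
In the same way, S3) at time $knT$ bounds $|F(\theta)-F(\theta')|$ by a quantity that depends only on $k$ and tends to zero. By \eqref{eq:cells}, $F$ is continuous on $Q$.

For $x\in K_0$, the map $\theta\mapsto x+\theta-F(\theta)$ sends $Q$ into itself by \eqref{eq:F0}. Brouwer's theorem gives a fixed point, so $K_0\subset F(Q)$. The number of $(0,k)$-cells meeting $Q$ is $O(\lambda^{dk})$ as $k\to\infty$. By \eqref{eq:Fk},
\[
\mathcal N\bigl(K_0,(k+1)nT,2\eps\bigr)=O(\lambda^{dk}).
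\]
Letting $k\to\infty$ and then $\eps\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:main}
Under \textup{A1)}, the following are equivalent, with synchronization understood as in Definition~\ref{def:sync}.
\begin{itemize}
\item[(i)] $\htop(W)=0$.
\item[(ii)] There is one homeomorphism $\psi$ such that \eqref{eq:prot} synchronizes \eqref{eq:exo} on every network class.
\item[(iii)] For every network class, some protocol synchronizes \eqref{eq:exo} on that class.
\end{itemize}
\end{theorem}

\begin{proof}
Since \eqref{eq:lin} has a positive rate on every class, Lemma~\ref{le:suff} shows that (i) implies (ii). Clearly (ii) implies (iii). If (iii) holds, apply Theorem~\ref{th:rate}(b) with $N=2d+2$ and let $T\to\infty$ to obtain (i).
\end{proof}

\begin{remark}
Flows on compact surfaces have zero entropy \cite{You}. After cutting off $s$ and extending it to the sphere, we see that (i) holds for every planar exosystem satisfying A1). No initial states are excluded in (ii). They may lie on separatrices, at unstable equilibria, or in different basins of attraction.
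\end{remark}

\begin{remark}
The converse uses signals that are unknown to the agents and whose roots may change with time. It says nothing about networks with a fixed leader. The positive result applies to those networks too. An agent that never receives information keeps $\xi_i$ constant, so all the others converge to its trajectory.
\end{remark}

\subsection{Solution of the synchronized regulator problem}

The references produced by \eqref{eq:prot} can be fed to ordinary regulators. For the local result we use the single-agent hypotheses of \cite{IB,XLW}, without Poisson stability.
\begin{itemize}
\item[A3)] The origin is a stable equilibrium of $s$. For each agent, $f_i(0)=0$ and $h_i(0)=0$, and the linearization $(A_i,B_i,C_i)$ at the origin is stabilizable and detectable. Near $w=0$ there are $C^2$ maps $\pi_i,c_i$, vanishing at $0$, with
\[
\frac{\partial\pi_i}{\partial w}\,s=f_i(\pi_i)+g_i(\pi_i)c_i,\qquad h_i(\pi_i)+q=0 .
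\]
\end{itemize}
Choose $K_i,L_i$ so that $A_i+B_iK_i$ and $A_i+L_iC_i$ are Hurwitz, and take the regulator of \cite{XLW},
\begin{equation}\label{eq:reg}
u_i=c_i(w_i)+K_i(z_i-\pi_i(w_i)),\qquad
\dot z_i=f_i(z_i)+g_i(z_i)u_i+L_i(h_i(z_i)-y_i).
\end{equation}

\begin{theorem}\label{th:sor}
\textup{(a)} Let the agents be drawn from a finite list of models satisfying \textup{A3)}, and let the entropy vanish on some ball about the origin. Then there are a ball $W$ about the origin, a homeomorphism $\psi$, and a neighborhood of $(x_i,z_i)=0$ for each model, with the following property. For every $N$, every network class, and all initial states in these sets, the solution of \eqref{eq:agent}, \eqref{eq:prot}, \eqref{eq:reg} is bounded, and there is $\omega\in W$ with
\begin{equation}\label{eq:sor}
y_i(t)+q(\Phi_t(\omega))\to0\qquad\text{for all }i .
\end{equation}
\textup{(b)} Assume \textup{A1)} with $W=\R^d$, and $\htop(\R^d)=0$. Let each agent have the form $y_i^{(n_i)}=\alpha_i(x_i)+\beta_i(x_i)u_i$, where $x_i=(y_i,\dots,y_i^{(n_i-1)})$ and $\beta_i$ is everywhere invertible. Then \eqref{eq:prot}, together with state feedbacks independent of the network, gives bounded solutions and \eqref{eq:sor} from all initial states and on every network class.
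\end{theorem}

\begin{proof}
(a) For one model, write the closed loop as $\dot\zeta=\mathcal F(\zeta,w_i)$ with $\zeta=(x_i,z_i)$. Then $\mathcal F$ is $C^1$, $\mathcal F(0,0)=0$, and $\partial_\zeta\mathcal F(0,0)$ is Hurwitz by the separation principle. So there are $P>0$ and $\mu,\rho>0$ with
\[
P\,\partial_\zeta\mathcal F+(\partial_\zeta\mathcal F)^{\top}P\le-2\mu P
\]
whenever $\zeta\in U=\{\|\zeta\|_P\le\rho\}$ and $|w|\le\rho$. By the mean value theorem, two solutions in $U$ with such inputs $w,w'$ satisfy the contraction estimate
\begin{equation}\label{eq:contr}
D^+\|\zeta-\zeta'\|_P\le-\mu\|\zeta-\zeta'\|_P+L|w-w'|
\end{equation}
for some $L>0$. Taking $\zeta'=0$ and $w'=0$ shows that $U$ is invariant for inputs bounded by $r<\min\{\rho,\mu\rho/L\}$.

Choose one $r$ for all models. Decrease it so that, for $|w|\le r$, the equations in A3) hold and $(\pi_i(w),\pi_i(w))\in U$. By stability there is a ball $W$ of zero entropy whose forward orbit lies in $\{|w|\le r\}$. Take $\psi$ from Theorem~\ref{th:main}. Since $w_i(t)\in\Phi_t(W)$, we have $|w_i(t)|\le r$ on every network. With $w_0(t)=\Phi_t(\omega)$, the curve $\zeta'=(\pi_i(w_0),\pi_i(w_0))$ is a solution for the input $w_0$. Now \eqref{eq:contr} and S2) give $\zeta-\zeta'\to0$, and hence \eqref{eq:sor}.

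(b) Let $L_s$ be the Lie derivative along $s$, and put $\pi_i=-(q,L_sq,\dots,L_s^{n_i-1}q)$. Let $K_i$ stabilize the chain of integrators, and set
\[
u_i=\beta_i(x_i)^{-1}\bigl(-\alpha_i(x_i)-L_s^{n_i}q(w_i)+K_i(x_i-\pi_i(w_i))\bigr).
\]
Then $x_i-\pi_i(w_0)$ obeys a Hurwitz linear system whose input is the difference of the values of $L_s^{n_i}q+K_i\pi_i$ at $w_0$ and at $w_i$. This input tends to zero by A1) and S2).
\end{proof}

\section{Extension to protocols that are only stable}\label{sec:ext}

In the converse, S3) served only to make $F$ continuous. When the entropy is carried by a hyperbolic set, both S2) and S3) can be dropped. Recall that a compact invariant set $\Lambda$ without equilibria is \emph{hyperbolic} if over $\Lambda$ there is a continuous invariant splitting $\R^d=E^s\oplus\R s\oplus E^u$, with $E^s$ contracted in forward time and $E^u$ in backward time at a uniform exponential rate. The proof below is a form of inverse shadowing \cite{CP}.

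\begin{theorem}\label{th:hyp}
Assume \textup{A1)}, and let $\Lambda\subset W$ be a hyperbolic set. If $N\ge2d+2$ and some protocol satisfies \textup{S1)} on $\cS$, then
\[
NT\,\htop(\Lambda)\le4d(d+1)\ln(2d+3).
\]
\end{theorem}

\begin{proof}
Take $K_0,Q,Q',\eps,\delta$ and $F$ as in the proof of Theorem~\ref{th:rate}. The estimates \eqref{eq:F0} and \eqref{eq:Fk} still hold. It suffices to prove \eqref{eq:goal} with $\Lambda\cap K_0$ in place of $K_0$. Cut off $s$ outside a neighborhood of $\Lambda$ and of the closure of the forward orbit of $Q'$. The constants $B,C,C'$ below are positive and independent of $\eps$, of $x$ and of the integer horizon $m$.

For $x\in\Lambda\cap K_0$ put $x_l=\Phi_l(x)$. Given $z_0,\dots,z_{m-1}\in\R^d$, consider the equations
\begin{equation}\label{eq:linhyp}
v_{l+1}-D\Phi_1(x_l)v_l-\sigma_l\,s(x_{l+1})=z_l,\qquad0\le l<m,
\end{equation}
for $v_l\in\R^d$ and $\sigma_l\in\R$. Solve the $E^s$ component forward from zero at $l=0$, the $E^u$ component backward from zero at $l=m$, and the flow component by the choice of $\sigma_l$. By hyperbolicity this gives a linear solution operator $(v,\sigma)=\mathcal Rz$ with $|\mathcal Rz|\le B|z|$.

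Let $L$ be a Lipschitz constant of $s$. Put $C=2+2e^{2L}$ and $\rho=2BC\eps$, and take $\eps$ so small that $\rho<1$ and $\rho+4\eps\le\eps_0$. Let $k$ be the least nonnegative integer with $(k+1)nT\ge(1+\rho)m$.

\emph{Step 1: a continuous substitute for $F$.} By \eqref{eq:cells} there is a finite continuous partition of unity $\{\chi_\alpha\}$ on $Q$ subordinate to the interiors of the $(a,k)$-cells. Pick $\theta_\alpha\in Q$ in the corresponding cell, and put
\[
G(\theta,t)=\sum_\alpha\chi_\alpha(\theta)\,\Phi_t(F(\theta_\alpha)).
\]
This map is continuous. By \eqref{eq:Fk}, it is within $2\eps$ of $\Phi_t(F(\theta))$ for $0\le t\le(1+\rho)m$. Consequently, for $0\le\tau\le2$ and $t+\tau\le(1+\rho)m$,
\[
|G(\theta,0)-\theta|\le4\eps,\qquad|G(\theta,t+\tau)-\Phi_\tau(G(\theta,t))|\le C\eps .
\]

\emph{Step 2: some run follows the orbit of $x$.} For $\theta\in Q$ and $|(v,\sigma)|\le\rho$, put $t_l=\sum_{j<l}(1+\sigma_j)$ and
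\begin{align*}
z_l={}&\bigl[G(\theta,t_{l+1})-\Phi_{1+\sigma_l}(G(\theta,t_l))\bigr]\\
&+\bigl[\Phi_{1+\sigma_l}(x_l+v_l)-x_{l+1}-D\Phi_1(x_l)v_l-\sigma_l\,s(x_{l+1})\bigr].
\end{align*}
The second bracket is $O(\rho^2)$, so $|z|\le2C\eps$ for small $\eps$. The continuous map
\[
(\theta,v,\sigma)\longmapsto\bigl(x+v_0+\theta-G(\theta,0),\ \mathcal Rz\bigr)
\]
therefore sends its compact convex domain into itself, and it has a fixed point. At that point $G(\theta,0)=x_0+v_0$, and \eqref{eq:linhyp} reads
\[
x_{l+1}+v_{l+1}-\Phi_{1+\sigma_l}(x_l+v_l)=G(\theta,t_{l+1})-\Phi_{1+\sigma_l}(G(\theta,t_l)).
\]
By induction $G(\theta,t_l)=x_l+v_l$. Hence
\begin{equation}\label{eq:shadow}
|\Phi_{t_l}(F(\theta))-x_l|\le\rho+2\eps,\qquad0\le l\le m .
\end{equation}

\emph{Step 3: counting.} Put $p=\lfloor\rho^{-1/2}\rfloor$. Label $x$ by the $(0,k)$-cell of its $\theta$ and by the integers $\lfloor(t_l-l)/\sqrt\rho\rfloor$, where $l$ runs over the multiples of $p$ in $[0,m]$. The first of these integers is $0$, and consecutive ones differ by at most $1$. So there are $O(\lambda^{dk}3^{m/p})$ labels as $m\to\infty$.

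If $x$ and $x'$ have the same label, their times satisfy $|t_l-t_l'|\le3\sqrt\rho$ for all $l$. By \eqref{eq:Fk}, \eqref{eq:shadow} and boundedness of $s$, we get $\Delta_m(x,x')\le C'\sqrt\eps$. Thus
\[
\limsup_{m\to\infty}\frac1m\ln\mathcal N(\Lambda\cap K_0,m,C'\sqrt\eps)\le(1+\rho)\frac{d\ln\lambda}{nT}+\frac{\ln3}p .
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{remark}
A suspended Smale horseshoe is a hyperbolic set of positive entropy. If $W$ contains one, $N\ge2d+2$ and $NT$ is large, then no protocol is even stable in the sense of S1). We do not claim that S3) can be dropped when the entropy is positive but no hyperbolic set has positive entropy.
\end{remark}

\section{Examples}\label{sec:ex}

In this section $\R^2$ is identified with $\mathbb C$, and $|\cdot|$ is the modulus.

\emph{Diffusive coupling has no graph-independent neighborhood.} For the exosystem $\dot w=\mathrm i(1+|w|^2)w$, the origin is stable and all other orbits are periodic. It thus meets the hypotheses of \cite{XLW}. Take two agents and one permanent edge of weight $a$, coupled as in that paper:
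\[
\dot w_1=s(w_1),\qquad\dot w_2=s(w_2)+a(w_1-w_2).
\]
Given $R>0$ and $0<a\le R^2/2$, choose $\varrho\in(0,R^2)$ with $\varrho(R^2-\varrho)=a^2$, and put $z=aR/(a+\mathrm i(R^2-\varrho))$. Then $|z|^2=\varrho$, and
\[
w_1=Re^{\mathrm i(1+R^2)t},\qquad w_2=ze^{\mathrm i(1+R^2)t}
\]
is a solution that never synchronizes. Since $R$ is arbitrary, every neighborhood of the origin contains such a solution for some admissible graph. In contrast, the Lipschitz constant of $\Phi_t$ on a bounded set grows at most linearly in $t$. So \eqref{eq:psi} holds with $\psi=\mathrm{id}$ for every $\gamma>0$, and \eqref{eq:prot} synchronizes this exosystem globally on all network classes.

\emph{The role of $\psi$.} Let $W$ be the unit disc and $\dot w=(1+\mathrm i-|w|^2)w$. The origin has Lyapunov exponent $1$. Linear consensus on the initial conditions themselves fails. Indeed, on the two-agent graph above with $a<1$, $w_1^0=0$ and $w_2^0\ne0$, it gives $w_1\equiv0$, while $|w_2(t)|=|\Phi_t(e^{-at}w_2^0)|\to1$.

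Now take $\psi(\xi)=e^{-1/|\xi|}\xi/|\xi|$, with $\psi(0)=0$. Writing $r=|\xi|$, we have
\[
\Phi_t(\psi(\xi))=e^{\mathrm it}\,\frac\xi r\,g_t(r),\qquad g_t(r)=\bigl(1-e^{-2t}+e^{2/r-2t}\bigr)^{-1/2}.
\]
Here $g_t\le\min\{1,e^{t-1/r}\}$ and $0\le g_t'\le g_t/r^2$. So both $g_t'$ and $g_t/r$ are at most $(t+2)^2$, which is therefore a Lipschitz constant of $\Phi_t\circ\psi$. On a network where \eqref{eq:lin} has rate $\gamma$, protocol \eqref{eq:prot} has error $O(t^2e^{-\gamma t})$, however small $\gamma>0$ is.

\section{Conclusion}\label{sec:con}

A smooth exosystem satisfying A1) can be synchronized on all network classes, in the sense of Definition~\ref{def:sync}, exactly when its topological entropy is zero. Linear consensus in suitable coordinates then serves all networks at once. For a class with $N\ge2d+2$ agents and window $T$, the admissible entropy is of order $1/(NT)$. The protocol uses the exact flow and a common starting time, and in general $\psi$ is only continuous and is obtained as a limit. Robustness to noise and model error, and the sharp constants in Theorem~\ref{th:rate}, are not addressed here.

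\end{document}
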